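# A SHORT SOLUTION OF D'ALEMBERT'S EQUATION ON PRODUCTS OF SUBGROUPS OF $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

Let $G$ be a direct product of arbitrarily many subgroups of $\mathbb R^n$, with the product topology. Kulkarni showed that the non-zero continuous complex solutions of

$$f(x+y)+f(x-y)=2f(x)f(y),\qquad x,y\in G, \tag{A}$$

are the cosines of complex linear forms in finitely many coordinates. We give a short proof, valid for every subgroup of such a product. It needs no extension theorem for characters and no structure theory of subgroups. The only results quoted are Fubini's theorem and the uniqueness of Fourier coefficients.

## 1. INTRODUCTION

Kannappan [5] proved that a non-zero solution of (A) on an abelian group is the even part of a homomorphism into $\mathbb C^*$. Kulkarni [7] combined this with extension theorems for locally compact abelian groups [4] to solve (A) on products of subgroups of $\mathbb R^n$. His article is one of eleven in the June 1988 issue of the *Indian Journal of Pure and Applied Mathematics*. The theorem reproved here is its Theorem 4.7, which he designates as his main result.

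The difficulty is that the subgroups are arbitrary, so one cannot integrate over them. We integrate in the range of the homomorphism instead. This produces a function on a Euclidean space, and one non-zero Fourier coefficient then identifies the homomorphism. The Fourier step is the one used by Reem [8] for characters defined on the whole of $\mathbb R^n$.

Section 3 contains this argument, preceded by a short proof of Kannappan's theorem for abelian groups. In section 4 we deduce Kulkarni's theorem and compare the proofs.

## 2. PRELIMINARIES

The group $G$ is abelian and written additively. The symbol $\mathbb C^*$ stands for $\mathbb C\setminus\{0\}$ under multiplication, and $dA$ for area measure in $\mathbb C$. For $a\in\mathbb C^d$ and $v\in\mathbb R^d$ we put $a\cdot v=\sum a_kv_k$. A function is called non-zero if it does not vanish identically.

*Remark 2.1* : Throughout, $B=\{e^w:|w|<1/2\}$. This is an open neighbourhood of $1$ in $\mathbb C^*$. Every $z$ in the product set $BB$ equals $e^w$ for some $|w|<1$, and so satisfies $1/e<|z|<e$ and $\operatorname{Re}(1/\bar z)>0$.

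*Remark 2.2* : We use the uniqueness of Fourier coefficients in the following form. If $\Phi$ is bounded, measurable and $\mathbb Z^d$-periodic on $\mathbb R^d$, and is not zero almost everywhere, then $\int_{[0,1]^d}\Phi(v)e^{-2\pi i m\cdot v}\,dv\ne0$ for some $m\in\mathbb Z^d$.

## 3. D'ALEMBERT'S FUNCTIONS AND HOMOMORPHISMS

*Proposition 3.1* (Kannappan)—Let $f$ be a non-zero continuous solution of (A) on an abelian topological group $G$. Then $f(x)=(g(x)+g(-x))/2$ for some continuous homomorphism $g:G\to\mathbb C^*$.

PROOF : Taking $y=0$ in (A) gives $f(0)=1$. If $f$ takes only the values $\pm1$, the two terms on the left of (A) have sum $\pm2$, so both equal $f(x)f(y)$. In this case take $g=f$.

Otherwise choose $t$ with $f(t)\ne\pm1$, and write $2f(t)=\lambda+\lambda^{-1}$. Then $\lambda\ne\lambda^{-1}$. The continuous function

$$g(x)=\frac{2}{\lambda-\lambda^{-1}}\bigl(f(x+t)-\lambda^{-1}f(x)\bigr)$$

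satisfies $g(0)=1$ and

$$g(x+t)=\lambda g(x), \tag{1}$$

$$g(y+x)+g(y-x)=2g(y)f(x). \tag{2}$$

Here (1) is the instance $f(x+2t)+f(x)=(\lambda+\lambda^{-1})f(x+t)$ of (A), and (2) holds because $g$ is a linear combination of translates of $f$.

Fix $y$ and put $u(x)=g(x+y)-g(x)g(y)$. By (2), used at $y$ and at $0$, the function $u$ is odd. It also satisfies (1), so

$$\lambda u(x)=u(x+t)=-u(-x-t)=-\lambda^{-1}u(-x)=\lambda^{-1}u(x).$$

Hence $u=0$. As $g(0)=1$, it follows that $g$ is a homomorphism into $\mathbb C^*$. The formula for $f$ is (2) with $y=0$. ∎

*Proposition 3.2*—Let $G$ be an abelian group, $p$ an additive map of $G$ into a finite-dimensional real vector space $V$, and $g:G\to\mathbb C^*$ a homomorphism. Suppose that $g(x)\in B$ whenever $p(x)$ lies in a certain neighbourhood of $0$. Then $g(x)=e^{iL(p(x))}$ for all $x\in G$, for some real-linear map $L:V\to\mathbb C$.

PROOF : Linear maps extend from subspaces, so we may assume that $p(G)$ spans $V$. Choose a basis $p(x_1),\dots,p(x_d)$ and use it to identify $V$ with $\mathbb R^d$. (If $d=0$, then $\mathbb R^d$ is a point of measure one.) Take $\delta>0$ such that $|p(x)|<4\delta$ implies $g(x)\in B$. For $v\in\mathbb R^d$ define

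$$S(v)=\bigcup_{x\in G,\ |p(x)-v|<\delta}g(x)B,\qquad F(v)=\int_{S(v)}\frac{dA(z)}{\bar z}.$$

Let $U$ be an open ball of radius $\delta$. If $x$ and $y$ each contribute to some $S(v)$ with $v\in U$, then $|p(x-y)|<4\delta$, so $g(x)\in g(y)B$. The sets $S(v)$, $v\in U$, are therefore all empty or all contained in a single set $g(y)BB$. Thus $F$ is well defined and bounded on $U$. It is measurable by Fubini's theorem, since $\{(v,z):z\in S(v)\}$ is open. When $U$ is centred at $0$ we may take $y=0$, which gives $B\subset S(v)\subset BB$. By Remark 2.1,

$$\operatorname{Re}F(v)>0\qquad\text{for }|v|<\delta. \tag{3}$$

The definition of $S$ gives $S(v+p(x))=g(x)S(v)$. The substitution $z\mapsto cz$ multiplies $dA(z)/\bar z$ by $|c|^2/\bar c=c$. Hence

$$F(v+p(x))=g(x)F(v)\qquad\text{for all }x\in G,\ v\in\mathbb R^d. \tag{4}$$

Choose $b\in\mathbb C^d$ with $e^{ib_k}=g(x_k)$ for each $k$. By (4), the locally bounded function $F(v)e^{-ib\cdot v}$ is $\mathbb Z^d$-periodic. By (3) and Remark 2.2, there is $a\in b+2\pi\mathbb Z^d$ such that

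$$\int_{[0,1]^d}F(v)e^{-ia\cdot v}\,dv\ne0.$$

Replace $v$ by $v+p(x)$ in the integrand. By periodicity the integral is unchanged, while by (4) it is multiplied by $g(x)e^{-ia\cdot p(x)}$. So $g(x)=e^{ia\cdot p(x)}$. ∎

## 4. D'ALEMBERT'S FUNCTIONS ON PRODUCTS

*Theorem 4.1*—Let $J$ be any set and $G$ any subgroup of $(\mathbb R^n)^J$, with the topology induced by the product topology. Let $f:G\to\mathbb C$ be a non-zero solution of (A). Then $f$ is continuous if and only if there are vectors $a_j\in\mathbb C^n$, only finitely many of them non-zero, such that

$$f(x)=\cos\Bigl(\sum_{j\in J}a_j\cdot x_j\Bigr)\qquad\text{for all }x=(x_j)\in G.$$

PROOF : A function of this form is continuous. Conversely, let $f$ be continuous and take $g$ from Proposition 3.1. Since $g^{-1}(B)$ is a neighbourhood of $0$, there are a finite set $K\subset J$ and $\varepsilon>0$ such that $g(x)\in B$ whenever $|x_j|<\varepsilon$ for all $j\in K$. Apply Proposition 3.2 to the projection $p:G\to(\mathbb R^n)^K$. It gives $g(x)=\exp\bigl(i\sum_{j\in K}a_j\cdot x_j\bigr)$, and $f(x)=(g(x)+g(-x))/2$ is the required cosine. ∎

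*Remark 4.2* : The case $G=\prod G_j$, with arbitrary subgroups $G_j$ of $\mathbb R^n$, is exactly Theorem 4.7 of [7]. The weak direct product with the product topology, treated separately in Remark 4.8 there, is another case. We claim no novelty for the wider statement, since extension theorems for characters in this generality are due to Kaplan [6] and Banaszczyk [1].

*Remark 4.3* : After quoting Kannappan's theorem, the proof in [7] relies on four further steps:

(i) factoring $g$ over finitely many $G_j$, using the absence of small subgroups in $\mathbb C^*$;

(ii) splitting each factor into a character and a modulus, and extending both to the closure of $G_j$;

(iii) extending from that closure to $\mathbb R^n$ by two theorems of [4], one for characters and one for real characters;

(iv) inserting the known forms of the characters and real characters of $\mathbb R^n$.

The shortest variant known to us replaces (iii) by the structure theorem for closed subgroups of $\mathbb R^n$. It still needs the reduction to finitely many factors, the passage to closures, and (iv).

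Proposition 3.2 replaces all four steps. It treats modulus and argument together, and it makes no distinction between discrete, dense and mixed subgroups. It does not require $p$ to be injective, so the dependence of $g$ on finitely many coordinates comes out as part of the conclusion.

*Remark 4.4* : Even Remark 2.2 can be avoided. In Proposition 3.2 we have $\operatorname{Re}F(v)\ge\operatorname{Re}\int_B dA/\bar z>0$ for $|v|<\delta$. So the bounded periodic function $\Phi(v)=F(v)e^{-ib\cdot v}$ has real part bounded below by a positive constant near $0$. The non-negative trigonometric polynomials $\prod_k\cos^{2N}(\pi v_k)$, normalized to have integral one on $[-\frac12,\frac12]^d$, concentrate at $0$ as $N\to\infty$. For large $N$ their integral against $\Phi$ has positive real part, so some Fourier coefficient of $\Phi$ is non-zero.

*Remark 4.5* : The function $g$ in Proposition 3.1 is Kannappan's, rewritten as an eigenfunction of a translation. Equation (2) is Wilson's equation, and the use of translates and odd solutions of that equation is familiar from the work of Davison [2] and Stetkær [9].

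When $G=\mathbb R^d$ and $g$ is a character, one can take $F=g$, and the last paragraph of the proof of Proposition 3.2 is then Reem's argument [8]. Functions satisfying (4) are standard in the theory of induced representations, where they are obtained by Haar integration over a closed subgroup [3, Chapter 6]. The one ingredient we have not met elsewhere is the formula $F(v)=\int_{S(v)}dA/\bar z$, which supplies such a function without a closure or a measure on $G$.
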